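# Closeness testing from adaptive distributed measurements: every round counts

Claude

*Autonomous unpublished manuscript*

## Abstract

A center holds $m$ samples from an unknown distribution $q$ over $k$ elements. It must test whether $q$ equals another unknown distribution $p$ or is $\varepsilon$-far from it, with the help of $n$ parties who each hold one sample from $p$ and send $\ell$ bits. We determine how many parties are needed when the center may use its data, and the replies received so far, to choose its questions. Our bounds are tight up to constant factors for unrestricted rounds, and up to logarithmic factors for every given number of rounds.

Interaction of this kind is known to be useless for identity testing and for learning. For closeness testing, *each* additional round can save a polynomial factor: with one-bit replies, constant $\varepsilon$ and $\sqrt k\lesssim m\le k$, the sample complexity with $r$ rounds is $\tilde\Theta(k(k/m)^{1/r})$. These savings require the questions to depend on the center's data. Without that dependence, the protocol of Canonne and Singh is optimal up to logarithmic factors, even against arbitrarily many rounds.

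**Keywords:** distribution testing, closeness testing, communication constraints, interactivity, round complexity

## 1. Introduction

An organization owns a dataset and wants to know whether it describes a population of users, each of whom will answer one short question. Canonne and Singh (2026) formalized this task, gave a protocol for it, and conjectured that the protocol is optimal. In their model the questions are fixed before anyone opens the dataset. But the organization has the dataset from the start. It could ask about the items that it actually sees there, and then return, with new users, to the items on which the first answers were inconclusive. This leads to the question we address:

> How many users are needed when the questions may depend on the dataset and on earlier answers? How does this number change with the number of rounds of questioning?

**The formal setting.** Let $p,q$ be unknown distributions on $[k]$, and let $1\le\ell\le\log_2k$ and $L=2^\ell$. The center holds a dataset $S$ of $m$ i.i.d. samples from $q$. Each party holds one independent sample from $p$. An *$r$-round protocol* runs as follows.

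1. In each round, the center selects some new parties and assigns a channel $W_t\colon[k]\to[L]$ to each. These choices may depend on $S$, on random coins, and on the replies of earlier rounds.
2. Party $t$ passes its sample through $W_t$ and returns the output $Y_t$.
3. After $r$ rounds, in which at most $n$ parties are used in total, the center accepts or rejects.

Each party speaks once. Random bits and the center's messages are free. A protocol is *valid* if it accepts with probability at least $9/10$ when $p=q$, and rejects with probability at least $9/10$ when $\mathrm{TV}(p,q)\ge\varepsilon$. Let $n_r$ be the least $n$ for which a valid $r$-round protocol exists, and let $n_\infty=\min_rn_r$.

A protocol is *blind* if $S$ is used only for the final verdict. Let $n_{\rm blind}$ be the least $n$ for blind protocols with any number of rounds. The protocols of Canonne and Singh are blind and have one round.

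### 1.1. Our results

Throughout, $\varepsilon$ is at most a small absolute constant, and $m\ge C\sqrt k/\varepsilon^2$ for a large absolute constant $C$. A dataset of this order is necessary even when $p$ is known. Put

$$N=\frac{k^2}{m^2\varepsilon^4},\qquad n_{\rm cen}=N\vee\frac{k}{\sqrt m\,\varepsilon^2},\qquad n_{\rm id}=\frac{k}{2^{\ell/2}\varepsilon^2}.$$

Two lower bounds follow from earlier work. One needs $\Omega(n_{\rm cen})$ parties even without communication constraints, and $\Omega(n_{\rm id})$ parties even when $q$ is known. The upper bound of Canonne and Singh (2026, Theorem 9, with the best seed length) is

$$n\lesssim n_{\rm id}\vee n_{\rm cen}\vee\frac{k^2}{2^\ell m\varepsilon^4}\vee\frac{k^4}{2^\ell m^4\varepsilon^8}.\tag{1}$$

Our first theorem determines the sample complexity in all four parameters.

**Theorem 1** *We have*
$$n_\infty=\Theta\left(n_{\rm id}\vee n_{\rm cen}\vee\frac{k^2}{2^\ell(m\vee k)\varepsilon^4}\right),$$
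*and $\lceil\log_2k\rceil$ rounds suffice to attain this bound. If $m\ge k$, one round suffices.*

Compared with (1), the last term disappears, and the third behaves as though the dataset had at least $k$ samples. For constant $\varepsilon$, the cost is just $n_{\rm id}\vee n_{\rm cen}$. With one-bit replies, $O(\sqrt k)$ samples from $q$ are then as useful as knowing $q$ exactly.

The second theorem gives the trade-off with the number of rounds.

**Theorem 2** *Suppose $m\le k$. For every $r\ge1$,*
$$n_r=\tilde\Theta\left(n_{\rm id}\vee n_{\rm cen}\vee n_{\rm id}\Big(\frac{n_{\rm id}}m\Big)^{\frac1{2r-1}}\vee\frac{k}{2^\ell\varepsilon^4}\Big(\frac km\Big)^{\frac1r}\right).$$
*The upper bound holds up to an absolute constant, and the lower bound up to a factor $O(\log^{15}k)$, uniformly in $r$.*

The third theorem shows that interaction does not help unless the questions use the dataset.

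**Theorem 3** *The right-hand side of (1) equals $n_{\rm blind}$ up to a factor $O(\log^{20}k)$.*

For unrestricted shared randomness, this proves the conjecture of Canonne and Singh up to logarithmic factors, for a larger class of protocols than they considered. When $m\ge k$, Theorem 1 proves it up to constants.

For example, take $\ell=1$, constant $\varepsilon$ and $m\asymp\sqrt k$:

| Protocol | Blind, any number of rounds | 1 round | 2 rounds | $r$ rounds | $\log_2k$ rounds |
|---|---|---|---|---|---|
| Parties | $\tilde\Theta(k^2)$ | $\tilde\Theta(k^{3/2})$ | $\tilde\Theta(k^{5/4})$ | $\tilde\Theta(k^{1+1/(2r)})$ | $\Theta(k)$ |

Here, attaining $O(k)$ parties requires $\Omega(\log k/\log\log k)$ rounds.

**Possible extensions and future directions.** We do not determine the logarithmic factors in Theorems 2 and 3. It would also be interesting to charge for the center's messages, which now reveal something about its dataset. Our lower bounds do not cover protocols in which a party speaks more than once.

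### 1.2. Overview of our techniques

**The algorithm.** We estimate a weighted distance $\sum_x(p_x-q_x)^2w(p_x)$, where $w(p_x)\asymp1/(p_x+1/k)$. The difficult part is $\sum_xq_x^2w(p_x)$, which requires the weight of every element that is repeated in the dataset.

We choose $w(p_x)$ to be a truncated *waiting time*: ask parties whether they hold $x$ until one does. When $p=q$, an element is repeated among $m_0$ samples with probability $O(m_0^2q_x^2)$, and its expected wait is at most $1/q_x$. The expected total wait is thus $O(m_0^2)$, whatever $q$ is. With only $r$ rounds, we overshoot each wait by a factor $(k/m)^{1/r}$.

**The lower bounds.** Both hypotheses are mixtures, and the channels depend on data correlated with $p$. We use two lemmas.

1. *Curvature.* A protocol can cheaply measure the total mass of a set. We show that a perturbation preserving such totals on average can be detected only by resolving the masses of many individual elements. The proof uses the fact that the likelihood of an adaptive transcript is log-concave in $p$.
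2. *Decoys.* A light element looks like a heavier one until it has been examined closely. If heavier elements are far more numerous, any effort spent on it in the next round is also spent on them. This limits the progress of each round.

### 1.3. Related work

The closest work is Canonne and Singh (2026). Like them, we use domain compression (Acharya et al., 2020a,b) and domain expansion (Diakonikolas and Kane, 2016). Andoni et al. (2019) and Diakonikolas et al. (2019) study the total communication needed for closeness testing when parties hold many samples. Kent et al. (2025) study interactive two-sample testing under local privacy.

Acharya et al. (2022a) proved that sequential interaction does not help learning or identity testing with $\ell$-bit messages. Acharya et al. (2022b) separated interactive from noninteractive protocols for sparse mean estimation. Round hierarchies are known in communication complexity (Nisan and Wigderson, 1993) and, for specially constructed properties, in query-based property testing (Canonne and Gur, 2018). We know of no earlier one for a standard distribution testing task with $\ell$-bit messages.

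Several of our ingredients have precedents:

- Our weighted distance is of the chi-square type used by Acharya et al. (2015).
- Herman and Rothblum (2022) compare collision counts with probabilities supplied by another party.
- Inequality (5) below is a form of the Fisher information bound of Barnes et al. (2020). Lemma 9 is in the spirit of the van Trees inequality, which they also use.
- Hiding light elements among heavy ones is standard (Valiant, 2011), as is moment matching with Chebyshev polynomials (Wu and Yang, 2019).
- Removing a normalizing constant with an auxiliary variable is a device from Bayesian nonparametrics (James et al., 2009).

## 2. Preliminaries

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\wedge,\vee$ denote minimum and maximum. The last two terms of (1) equal $n_{\rm id}^2/m$ and $N^2/L=(n_{\rm id}^2/m)(N/m)$. Besides (1), we use the following known results.

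**Lemma 4** *Every valid protocol has $n\gtrsim n_{\rm id}\vee n_{\rm cen}$.*

Indeed, sequentially interactive uniformity testing with $\ell$-bit messages needs $\Omega(n_{\rm id})$ parties (Acharya et al., 2022a, Corollary 8), and for uniform $q$ the dataset is just a source of randomness. Also, a centralized closeness tester with sample sizes $m_1\ge m_2$ needs $m_2\sqrt{m_1}\gtrsim k/\varepsilon^2$ (Chan et al., 2014; Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Hence both $n\sqrt m$ and $m\sqrt n$ are $\Omega(k/\varepsilon^2)$.

**Lemma 5 (Domain expansion; Diakonikolas and Kane, 2016, Lemma 2.6)** *Draw $\mathrm{Poi}(t)$ samples from $q$, and split each element into one more equal part than its number of occurrences. This preserves total variation distances, and the image $\bar q$ of $q$ satisfies $\mathbb E\|\bar q\|_2^2\le1/t$.*

**Lemma 6 (Domain compression; Acharya et al., 2020a,b; see Canonne, 2022)** *There are absolute constants $c_1,c_2>0$ such that the following holds for $2\le K\le k$. With probability at least $c_2$, the images of $p$ and $q$ under a uniformly random map $[k]\to[K]$ are at distance at least $c_1\sqrt{K/k}\,\mathrm{TV}(p,q)$.*

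A valid protocol for domain size $K$ and distance $c_1\varepsilon\sqrt{K/k}$ therefore yields one for $(k,\varepsilon)$. Reduce its error to $c_2/100$ by majority vote, run it on $\lceil5/c_2\rceil$ independent maps, and reject if any run rejects. All runs are parallel, so this costs a constant factor in $m$ and $n$ and no extra rounds.

Finally, we use the inequality of Brascamp and Lieb (1976) in the following form. If a probability density on a cube is proportional to $e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}$, then $\operatorname{Var}f\le\mathbb E\|\nabla f\|_2^2$ for all smooth $f$.

## 3. The main algorithm

**Watching elements.** To *watch* up to $L-1$ elements during a time interval of length $T$, recruit $\mathrm{Poi}(T)$ parties and give them independent uniform time stamps in the interval. Each party reports which of the listed elements it holds, if any. The reports of the different elements $x$ form independent Poisson processes with rates $p_x$. By forming groups, we can watch $z$ elements using at most $T+zT/(L-1)$ parties in expectation.

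**Lemma 7** *Let $0<\alpha\le1$ and $C'\sqrt K/\alpha^2\le m\le K$, for a large absolute constant $C'$. For domain size $K$ and distance $\alpha$, there is a valid $r$-round protocol with*
$$n\lesssim K+\frac{K}{L\alpha^4}\Big(\frac Km\Big)^{1/r}.$$

**Proof.** The assumptions give $m\ge C'^2/\alpha^4$. Apply Lemma 5 with $t=m/4$, and include the splitting in all channels. With probability at least $0.97$, this uses at most $m/2$ samples and gives $\|\bar q\|_2^2\le200/m\le\alpha^4$. Condition on this event. The domain has at most doubled, and we keep the names $K,p,q$ for the expanded instance.

*The distance.* Let $w(\rho)=\int_0^Ke^{-\rho t}\,dt$ and $\Phi=\sum_x(p_x-q_x)^2w(p_x)$. Since $w(\rho)\ge1/(\rho+1/K)$, Cauchy–Schwarz gives $\Phi\ge2\,\mathrm{TV}(p,q)^2$. Since $\rho w(\rho)=1-e^{-K\rho}$, we have $\Phi=\Phi_1+2\Phi_2-\Phi_3-1$, where
$$\Phi_1=\sum_xq_x^2w(p_x),\qquad\Phi_2=\sum_xq_xe^{-Kp_x},\qquad\Phi_3=\sum_xp_xe^{-Kp_x}.$$

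---

**Algorithm 1: Estimating $\Phi$**

Set $m_0=\sqrt K/\alpha^2$ and $\Lambda=(K/m)^{1/r}$. Set $t_0=0$ and $t_i=m\Lambda^i$ for $1\le i\le r$. The three estimates use separate samples and parties.

1. Take $\mathrm{Poi}(m_0)$ samples from the dataset, with counts $c_x$. In round $i$, watch during $(t_{i-1},t_i]$ every $x$ that has $c_x\ge2$ and has not yet been reported. Let $T_x$ be the time of its first report, or $K$ if there is none. Set $\hat\Phi_1=m_0^{-2}\sum_xc_x(c_x-1)T_x$.
2. Take $\lceil\alpha^{-4}\rceil$ samples from the dataset, and watch them for time $K$ in round 1. Let $\hat\Phi_2$ be the fraction with no report.
3. Draw $\lceil\alpha^{-4}\rceil$ uniform elements, and watch them for time $K$ in round 1. Let $\hat\Phi_3$ be the fraction with exactly one report.
4. Return $\hat\Phi=\hat\Phi_1+2\hat\Phi_2-\hat\Phi_3-1$.

---

*Accuracy.* We may regard the $T_x$ as independent truncated exponential variables, defined for all $x$ and independent of the counts. Then $\mathbb ET_x=w(p_x)$, and all three estimates are unbiased. In steps 2 and 3, two indicators are correlated only through the event that their elements coincide. Both variances are therefore at most $\alpha^4+(\|q\|_2^2\vee1/K)\le2\alpha^4$.

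For step 1, we have
$$\mathbb ET_x^2=2\iint_{u,v\ge0,\;u+v\le K}e^{-p_x(u+v)}\,du\,dv\le2w(p_x)^2.$$
For $c\sim\mathrm{Poi}(z)$, we have $\mathbb E[c^2(c-1)^2]=z^4+4z^3+2z^2\le3z^4+4z^2$. Write $f_x=q_x^2w(p_x)$. Using $w\le K$, we get
$$\operatorname{Var}\hat\Phi_1\le6\sum_xf_x^2+8\alpha^4\Phi_1.$$
Now $f_x\le(p_x-q_x)^2w(p_x)+2q_x$. This gives $\sum_xf_x^2\le2\Phi^2+8\alpha^4$ and $\Phi_1\le\Phi+2$, and hence $\operatorname{Var}\hat\Phi\lesssim\Phi^2+\alpha^4$.

Run a large constant number of independent copies in parallel, and reject if their average exceeds $\alpha^2$. By Chebyshev's inequality, the error is at most $0.02$ both when $\Phi=0$ and when $\Phi\ge2\alpha^2$. For large $C'$, the dataset runs out with probability at most $0.02$.

*Cost.* In step 1, an element with $c_x\ge2$ is watched for time at most $\Lambda(m+T_x)$. When $p=q$, the expected total of these times is at most
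$$\sum_xm_0^2q_x^2\,\Lambda(m+w(p_x))\le m_0^2\Lambda(m\|q\|_2^2+1)\lesssim K\Lambda/\alpha^4.$$
The total in steps 2 and 3 is $O(K/\alpha^4)$. The intervals of step 1 have total length $K$. So when $p=q$, the expected number of parties is $O(K+K\Lambda/(L\alpha^4))$.

Stop and reject if the number of parties would exceed a large constant times this bound. This adds at most $0.02$ to the error when $p=q$, and nothing otherwise. ∎

**Theorem 8** *The upper bounds of Theorems 1 and 2 hold.*

**Proof.** If $m\ge k$, then $N\le m$, and (1) gives the bound of Theorem 1. If $m\ge N\vee n_{\rm id}$, then (1) is $O(n_{\rm id}\vee n_{\rm cen})$. So assume that $m\le k$ and $m\le N\vee n_{\rm id}$.

The function $f(K)=(n_{\rm id}^2/K)(K/m)^{1/r}$ is nonincreasing, and its fixed point is $K_r=n_{\rm id}(n_{\rm id}/m)^{1/(2r-1)}$. Compress the domain to size
$$K=\lceil m\vee C''N\vee(K_r\wedge k)\rceil,$$
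where $C''$ is a large constant. Our standing assumption on $m$ ensures $K\le k$.

Since $K\ge m\vee C''N$, Lemma 7 applies with $\alpha=c_1\varepsilon\sqrt{K/k}$ and a constant fraction of the dataset. It gives
$$n\lesssim K+f(K)\lesssim n_{\rm id}\vee N\vee K_r\vee f(k),$$
as Theorem 2 claims. For $r\ge\log_2k$ we have $f(k)\le2n_{\rm id}^2/k$. We also have $K_r\le2n_{\rm id}$, because $n_{\rm id}/m\le\sqrt k$. This gives the bound of Theorem 1. ∎

## 4. The lower bounds

We may assume that $k$ is large, since otherwise all our bounds are $\Theta(n_{\rm id})$. We use the domain $\{0,1,\dots,k\}$, which affects only constants.

### 4.1. An auxiliary experiment

Let $\mu$ be a probability measure on $[0,\infty)^2$. Draw pairs $(a_x,\rho_x)\sim\mu$ independently for $x\in[k]$, and set $a_0=\rho_0=1$. Let $q=\mathbf a/|\mathbf a|$ and $p=\boldsymbol\rho/|\boldsymbol\rho|$, where $|\cdot|$ denotes the sum of the coordinates. We call $\rho_x$ the *mass* of $x$.

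Fix $M\ge2m$, and give the center independent *labels* $j_x\sim\mathrm{Poi}(Ma_x)$. Write $P_j(a)=e^{-Ma}(Ma)^j/j!$. Given their sum, the labels are the histogram of an i.i.d. sample from $q$. The sum is at least $m$ with probability at least $0.99$, in which case the center can form $S$. Otherwise it uses an arbitrary $S$. We count $j_0$ among the center's coins.

The *type* of $x$ is $(j_x,\rho_x)$, and $\nu$ denotes its law. By applying a random permutation first, we may assume that the protocol treats all $x\in[k]$ symmetrically. Write $\mathbb E_{j,\rho}$ for expectation given that a fixed element has type $(j,\rho)$, and $\varphi(j,\rho)$ for the corresponding acceptance probability.

Suppose that $\mu_0$ is supported on the diagonal, and that $\mu_1$ gives $\mathrm{TV}(p,q)\ge\varepsilon$ with probability at least $0.98$. Let $\nu_0,\nu_1$ be their type laws. Along the path $\nu=(1-\gamma)\nu_0+\gamma\nu_1$, the acceptance probability has derivative $k\int\varphi\,d(\nu_1-\nu_0)$. A valid protocol must therefore satisfy

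$$k\Big|\int\varphi\,d(\nu_1-\nu_0)\Big|\ge\frac12\tag{2}$$

for some $\gamma\in[0,1]$. We work at this $\gamma$.

Attach to each reply $Y_t$ an independent exponential variable $\tau_t$ with rate $|\boldsymbol\rho|$. The protocol ignores it, but we include it in the transcript. Given the past, $(Y_t,\tau_t)$ has density

$$\langle W_t(y\mid\cdot),\boldsymbol\rho\rangle\,e^{-\tau|\boldsymbol\rho|}.\tag{3}$$

**Information about one element.** Fix $x$, and put $\beta_{t,y}=\sum_{x'\ne x}W_t(y\mid x')\rho_{x'}$. With the convention $0/0=0$, define
$$I(d)=I_x(d)=\sum_t\sum_y\frac{(dW_t(y\mid x))^2}{\beta_{t,y}+dW_t(y\mid x)}.$$
This measures how well the chosen channels resolve the mass of $x$ at scale $d$. Given the other masses, the contribution of party $t$ is determined before it replies. Directly from the definition,

$$I(d)\le nd,\qquad I(zd)\le(z\vee z^2)\,I(d)\quad\text{for }z>0.\tag{4}$$

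Since $W_t(y\mid x)^2\le W_t(y\mid x)$, we also have

$$\sum_{x:\,\rho_x>0}\frac{I_x(\rho_x)}{\rho_x}\le nL.\tag{5}$$

Now fix all labels, coins and other masses, and compare two masses $0<\rho\le d$ for $x$. Let $\mathbb P_\rho,\mathbb P_d$ be the laws of the transcript. Put
$$\zeta=1-\frac\rho d,\qquad\theta_t=\frac{dW_t(Y_t\mid x)}{\beta_{t,Y_t}+dW_t(Y_t\mid x)}.$$
By (3), party $t$ contributes the factor $(1-\zeta\theta_t)e^{\zeta d\tau_t}$ to the likelihood ratio of $\mathbb P_\rho$ to $\mathbb P_d$. Under $\mathbb P_d$ and given the past, $\theta_t$ and $d\tau_t$ are independent and both have mean $d/|\boldsymbol\rho|$. Since $|\boldsymbol\rho|\ge1$, the conditional mean of $\theta_t^2$ is at most the party's contribution to $I(d)$.

The chain rule and the inequality $-\ln(1-v)-v\le v^2/(2(1-v))$ now give

$$\mathrm{KL}(\mathbb P_d\,\|\,\mathbb P_\rho)\le\frac d{2\rho}\,\mathbb E_dI(d).\tag{6}$$

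The same holds for a stopped transcript, with $I$ summed up to the stopping time.

Finally, let $D_j(d)$ be $kd$ times the essential infimum, over $[d,8d]$, of the Lebesgue density of $\nu(j,\cdot)$. In expectation, at least $D_j(d)$ elements have label $j$ and mass in $[d,2d]$.

### 4.2. Curvature and decoys

For a function $h$, write $\|h\|=\max_{0\le i\le3}\sup|h^{(i)}|$. Define
$$\iota_j(b)=\sup_{b\le\rho\le8b}\mathbb E_{j,\rho}[1\wedge I(8b)].$$

**Lemma 9 (Curvature)** *For every protocol, every $j,b$ with $D_j(b)>0$, and every smooth $h$ supported in $[2,7]$,*
$$\Big|\int\varphi(j,bu)\,h''(u)\,du\Big|\lesssim\|h\|\sqrt{\iota_j(b)/D_j(b)}.$$

**Proof.** Assume $\|h\|=1$, and write $\iota=\iota_j(b)$. Let $\pi$ be the probability density proportional to $e^{-u^2/2}$ on $[1,8]$. For some $B\asymp D_j(b)$, we can generate the types as follows. Each $x$ is independently *active* with probability $B/k$, and then has type $(j,bu_x)$ with $u_x\sim\pi$. Otherwise its type is drawn from the remainder of $\nu$. All sums over $x$ in this proof run over the active elements.

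Let $\mathcal F$ contain the labels, the coins, the active set, the inactive masses and the transcript. Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F]$. Put $F=h''/\pi$, which has mean zero under $\pi$, and $Z=\sum_xF(u_x)$. Then
$$B\int\varphi(j,bu)h''(u)\,du=\mathbb E[\mathbf 1_{\rm accept}Z]=\mathbb E[\mathbf 1_{\rm accept}\,\mathbb E'Z].$$
It suffices to prove that $\mathbb E(\mathbb E'Z)^2\lesssim B\iota$.

*Step 1: integration by parts.* Let $w_t=W_t(Y_t\mid\cdot)$. By (3), the posterior density of $u=(u_x)$ on its cube is proportional to $e^{-V}$, where
$$V=\tfrac12\|u\|_2^2+\sum_t\big(\tau_t|\boldsymbol\rho|-\ln\langle w_t,\boldsymbol\rho\rangle\big).$$
Thus $\nabla^2V=\mathrm{Id}+\sum_t\sigma_t\sigma_t^\top$, with $\sigma_{t,x}=bw_t(x)/\langle w_t,\boldsymbol\rho\rangle$.

Let $\psi_x$ be smooth functions supported in $[2,7]$, chosen depending on $\mathcal F$. Put $\psi=(\psi_x(u_x))_x$ and $G=\sum_x(\psi_x\partial_xV-\psi_x')$. Integration by parts gives
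$$\mathbb E'G=0,\qquad\mathbb E'[ZG]=\mathbb E'\sum_xF'\psi_x,\qquad\mathbb E'G^2=\mathbb E'\Big[\sum_x\psi_x'^2+\psi^\top\nabla^2V\,\psi\Big].$$
Define $Q[f]=F^2-2F'f+f'^2+f^2$. Since $\mathbb EZ^2=\mathbb E\sum_xF(u_x)^2$, we obtain

$$\mathbb E(\mathbb E'Z)^2\le\mathbb E(Z-G)^2=\mathbb E\sum_xQ[\psi_x](u_x)+\mathbb E\sum_t\langle\sigma_t,\psi\rangle^2.\tag{7}$$

*Step 2: choosing $\psi$.* Let $f_0=-h'/\pi$. Then $\mathbb E_\pi f_0=0$ and $uf_0-f_0'=F$. Fix a smooth $\chi$ supported in $[2,7]$ with $\mathbb E_\pi\chi=1$, and expand
$$Q[f_0-z\chi]=Q_0+zQ_1+z^2Q_2.$$
The $Q_i$ are bounded by absolute constants. For $f$ supported in $[2,7]$, integration by parts gives $\mathbb E_\pi Q[f]=\mathbb E_\pi(F-uf+f')^2$. Hence $\mathbb E_\pi Q_0=\mathbb E_\pi Q_1=0$.

Define the $\mathcal F$-measurable quantities
$$e_x=\max_{f\in\{f_0,\chi,Q_1\}}\big|\mathbb E'f(u_x)-\mathbb E_\pi f\big|,\qquad o_x=\sum_t\bar\sigma_{t,x}^2,$$
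where $\bar\sigma_t$ is the value of $\sigma_t$ at $u=(1,\dots,1)$. Call $x$ *good* if $e_x\le1/2$ and $o_x\le1$.

For good $x$, take $\psi_x=f_0-z_x\chi$ with $z_x=\mathbb E'f_0(u_x)/\mathbb E'\chi(u_x)$, so that $|z_x|\le2e_x$. For other $x$, take $\psi_x=0$. In both cases $\mathbb E'\psi_x(u_x)=0$, and
$$\mathbb E'Q[\psi_x](u_x)\le\mathbb E'Q_0(u_x)+O\big(e_x^2+(1\wedge o_x)\big).$$
For good $x$ this follows from the expansion. For other $x$ it holds because $e_x^2+(1\wedge o_x)\ge1/4$.

Everywhere on the cube, $\sigma_t$ is a multiple of $\bar\sigma_t$ by a scalar in $(0,1]$. Also, $\langle\bar\sigma_t,\psi\rangle$ has posterior mean zero. The Brascamp–Lieb inequality therefore gives
$$\sum_t\mathbb E'\langle\sigma_t,\psi\rangle^2\le\sum_t\mathbb E'\langle\bar\sigma_t,\psi\rangle^2\le\sum_xo_x\,\mathbb E'\psi_x'^2\lesssim\sum_x(1\wedge o_x).$$
Since $\mathbb E\sum_xQ_0(u_x)=0$, the right-hand side of (7) is $O\big(\mathbb E\sum_x(e_x^2+(1\wedge o_x))\big)$.

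*Step 3: one element.* Condition on $x$ being active. It remains to show that $\mathbb E[1\wedge o_x]$ and $\mathbb Ee_x^2$ are $O(\iota)$. Stop the transcript just before a party would bring $I_x(8b)$ above $1$. The probability of stopping early is at most $\iota$, and so is the expectation of the stopped sum $I_x(8b)$.

With $\theta_t$ defined for $d=\rho_x$, we have $\bar\sigma_{t,x}\le8\theta_t$. The expected sum of the $\theta_t^2$ before stopping is at most $\iota$. Thus $\mathbb E[1\wedge o_x]\le65\iota$.

To bound $\mathbb Ee_x^2$, treat its three functions $f$ separately. By Jensen's inequality, we may also condition on all other masses. Replacing the transcript by the stopped one changes the posterior only if we stop early, which costs $O(\iota)$. By Pinsker's inequality, the remaining mean squared deviation is at most a constant times the conditional mutual information between $u_x$ and the stopped transcript. That information is at most the average of $\mathrm{KL}(\mathbb P_{bu_x}\|\mathbb P_b)$ for stopped transcripts, which is at most $4\iota$ by (6). ∎

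**Lemma 10 (Decoys)** *Let $0<\rho\le d$.*

*(a) For every protocol,*
$$\mathbb E_{j,\rho}[1\wedge I(d)]\lesssim\frac d\rho\cdot\frac{nLd}{D_j(d)}.$$

*(b) For every $r$-round protocol, every $\Lambda\ge1$ and every $\lambda\ge2$,*
$$\mathbb E_{j,\rho}[1\wedge I(d)]\lesssim\frac{\lambda^2nL}{\Lambda}\sum_{i=1}^r\frac{\Lambda^id}{D_j(\Lambda^id)}+re^{-\lambda}.$$

**Proof.** Take expectations in (5). It follows that for every $v$ with $D_j(v)>0$, there is a *decoy mass* $v'\in[v,2v]$ with

$$\mathbb E_{j,v'}I(v')\le2nLv/D_j(v).\tag{8}$$

(a) For any laws $\mathbb P,\mathbb P'$ and any $f$ with values in $[0,1]$,
$$\mathbb E_{\mathbb P}f\le2\mathbb E_{\mathbb P'}f+2\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2\le2\mathbb E_{\mathbb P'}f+2\,\mathrm{KL}(\mathbb P'\|\mathbb P).$$
Apply this to $f=1\wedge I(d)$, comparing $\rho$ with the decoy for $v=d$, and use (4), (6) and (8).

(b) For $0\le i<r$, let $d_i$ be the decoy for $v=\Lambda^{r-i}d$, and let $d_r=d$. Let $I^i$ be the part of $I$ from the first $i$ rounds. Let $\mathcal G_i$ be the event that $I^i(d_i)\le1/(4\lambda^2)$, and put $f_i=1\wedge4\lambda^2I^{i+1}(d_{i+1})$. The event $\mathcal G_0$ always holds. Considering the first of these events that fails, if any, we get
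$$1\wedge I(d)\le\sum_{i=0}^{r-1}\mathbf 1_{\mathcal G_i}f_i.$$

Fix the labels, the coins and the other masses. The channels of round $i+1$ are chosen before any of its replies. So $\mathbf 1_{\mathcal G_i}f_i$ is a function of the first $i$ rounds. Let $R$ be the likelihood ratio of $\mathbb P_\rho$ to $\mathbb P_{d_i}$ for those rounds. We claim that $\mathbb E_{d_i}[R^\lambda\mathbf 1_{\mathcal G_i}]\le e^{1/4}$.

Stop just before $I(d_i)$ would exceed $1/(4\lambda^2)$. Consider a party before this time, with contribution $\delta$ to $I(d_i)$. Let $\vartheta$ be the conditional mean of $\theta_t$, so that $\vartheta\le\sqrt\delta\le1/(2\lambda)$. The conditional $\lambda$th moment of the party's factor in $R$ is at most
$$\frac{1-\lambda\zeta\vartheta+\lambda^2\delta/2}{1-\lambda\zeta\vartheta}\le e^{\lambda^2\delta}.$$
Hence the stopped process $R^\lambda e^{-\lambda^2I(d_i)}$ is a supermartingale, which proves the claim.

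Since $R\le e+e^{1-\lambda}R^\lambda$, we obtain
$$\mathbb E_{j,\rho}[\mathbf 1_{\mathcal G_i}f_i]\lesssim\mathbb E_{j,d_i}f_i+e^{-\lambda}.$$
Finally, $d_{i+1}/d_i\le2/\Lambda$, so (4) gives $f_i\le16\lambda^2I(d_i)/\Lambda$. Apply (8) and sum over $i$. ∎

### 4.3. Final sample complexity

In Appendix A, we apply the two lemmas to explicit priors and prove the following.

**Theorem 11** *Let $k$ be large and $\lambda=\lceil10\ln k\rceil$. Every valid protocol with $n$ parties satisfies the following.*

1. *If $m\le k$, then $n\gtrsim k/(L\varepsilon^4)$. This part needs no lower bound on $m$.*
2. *If $m\le k/\lambda^4$, $n\ge2m$, and the protocol has $r\le\lambda$ rounds, then*
$$n\,(n\wedge k)^{1-1/r}\,m^{1/r}\gtrsim n_{\rm id}^2/\lambda^{15}.$$
3. *If $m\le k/\lambda^4$ and the protocol is blind, then $n\gtrsim\big((n_{\rm id}^2/m)\vee(N^2/L)\big)/\lambda^{20}$.*

**Proof of Theorem 1.** By Theorem 8, Lemma 4 and part 1, it remains to show that $n\gtrsim n_{\rm id}^2/m$ when $m>k$. Lemma 4 gives this unless $m/n_{\rm id}$ is below a small constant, so assume that it is.

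By Lemma 6, a valid protocol yields one for domain size $k'=C'm$ and distance $\varepsilon'=\varepsilon\sqrt{k'/k}/c_1$. Here $C'$ is the constant overhead of compression, so the new protocol uses $k'$ samples and $C'n$ parties. Since $\varepsilon'^2\lesssim m/n_{\rm id}$ is small, part 1 applies. It gives $n\gtrsim k'/(L\varepsilon'^4)\asymp n_{\rm id}^2/m$. ∎

**Proof of Theorems 2 and 3.** The upper bounds are Theorem 8 and (1).

Both terms involving $r$ in Theorem 2 are at most $n_{\rm id}\vee(n_{\rm id}^2/m)$. Theorem 1 therefore gives the lower bound if $m\ge k/\lambda^4$ or $m\ge n_{\rm id}$. It also gives it if $r>\lambda$, by the last step in the proof of Theorem 8.

In the remaining case, Lemma 4 gives $n\gtrsim m$. We can thus make $n\ge2m$ by increasing it by a constant factor. Apply part 2, bounding $n\wedge k$ once by $n$ and once by $k$. This yields the two terms.

Theorem 3 follows from part 3 and Lemma 4 if $m\le k/\lambda^4$. Otherwise $N/m\le\lambda^4$, and the right-hand side of (1) is $O(\lambda^8n_\infty)$. ∎

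## Appendix A. Deferred Proofs

We prove Theorem 11. Implicit constants never depend on the label $j$.

Let $U$ have a fixed smooth density $g$ supported in $[3,4]$, and let $\xi$ be an independent uniform sign. Let $\eta\le1/10$ be a large constant multiple of $\varepsilon$.

In each construction, $\mathbb E|\mathbf a|$ and $\mathbb E|\boldsymbol\rho|$ are $O(1)$. Moreover, $\mu_1$ contains with weight $1/2$ the law of $(U(1+\eta\xi)/k,\,U/k)$, or of the swapped pair. So with probability at least $0.98$, both total masses are $O(1)$ and each sign occurs on at least $k/5$ such elements.

For every $c$, one of $|1+\eta-c|$ and $|1-\eta-c|$ is at least $\eta$. Taking $c$ to be the ratio of the total masses shows that $\mathrm{TV}(p,q)\gtrsim\eta$ on this event. Hence (2) applies.

### A.1. Any number of rounds

Let $M=2k$, and let $C_0\ge8$ be a constant chosen below. Under $\mu_0$, the pair is $(\rho,\rho)$, where $\rho=U/k$ with probability $1/2$, and $\rho$ is uniform on $[0,8C_0/k]$ otherwise. To obtain $\mu_1$, replace the first component by the law of $(U/k,\,U(1+\eta\xi)/k)$.

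Put $g_j(u)=P_j(u/k)g(u)$. In the variable $u=k\rho$, the label-$j$ part of $\nu_1-\nu_0$ has density
$$\frac12\left(\mathbb E_\xi\Big[\frac1{1+\eta\xi}\,g_j\Big(\frac u{1+\eta\xi}\Big)\Big]-g_j(u)\right).$$
This density is supported in $[2,5]$, and its integral and first moment vanish. It therefore equals $h_j''$ for some $h_j$ supported in $[2,5]$. It is a symmetric second difference in $\eta$, so $\|h_j\|\lesssim\eta^2\bar C^j/j!$. Here $\bar C\ge2$ is a constant independent of $C_0$.

Take $C_0=4\bar C^2$. The uniform component gives
$$D_j(1/k)\gtrsim k/j!,\qquad D_j(C_0/k)\gtrsim kC_0^j/j!.$$
Lemma 10(a) with $d=C_0/k$ gives $\iota_j(1/k)\lesssim nL\,j!/(k^2C_0^j)$. By (2) and Lemma 9,
$$1\lesssim\sum_jk\,\frac{\eta^2\bar C^j}{j!}\sqrt{\frac{nL\,(j!)^2}{k^3C_0^j}}=\eta^2\sqrt{\frac{nL}k}\sum_j2^{-j}.$$
This proves part 1.

### A.2. A prior with many scales

From now on, $m\le k/\lambda^4$ and $M=2m$. For a large constant $C_2$ chosen below, set
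$$s_*=\frac1k,\qquad s_1=\frac1{C_2M},\qquad s_0=\frac{s_1}{\lambda^2}.$$
Then $ks_0\gtrsim\lambda^2$. We perturb the elements at scale $s_*$, and use the scales in $[s_0,s_1]$ to cancel the effect on counts and total masses.

**Extrapolation.** The extremal property of the Chebyshev polynomial $T_\lambda$ shows that every polynomial $f$ of degree at most $\lambda$ satisfies
$$|f(s_*)|\le T_\lambda\Big(\frac{\lambda^2+1}{\lambda^2-1}\Big)\sup_{[s_0,s_1]}|f|\le5\sup_{[s_0,s_1]}|f|.$$
By Hahn–Banach, there is a signed measure $\kappa=\kappa^+-\kappa^-$ on $[s_0,s_1]$, of total variation at most $5$, with $\int f\,d\kappa=f(s_*)$ for all such $f$.

**The priors.** For $c\in\{0,1,2\}$, define the signed measure
$$\Theta_s^c=\mathrm{Law}\big(sU(1+\eta\xi),\,sU(1+c\eta\xi)\big)-\mathrm{Law}(sU,sU),$$
and put
$$\Gamma=\Theta^0_{s_*}+\int\Big(\frac{s_*}s\Big)^2\Big[\Theta_s^0\,\kappa^-(ds)+(\Theta_s^2-2\Theta_s^1)\,\kappa^+(ds)\Big].$$

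Let $\mu_0$ be the law of $(\rho,\rho)$, where the law of $\rho$ has three parts:

- the law of $U/k$, with weight $1/2$;
- the *background* density $1/(k\lambda\rho^2)$ on $[1/(8k),\,8/M]$, whose total weight is at most $8/\lambda$;
- an atom at $0$ carrying the remaining weight.

Set $\mu_1=\mu_0+\Gamma/2$.

All negative terms of $\Gamma/2$ lie on the diagonal. The one from $\Theta^0_{s_*}$ cancels the first part of $\mu_0$. The others have total density $O(1/(k^2\rho^3))$ on $[2s_0,5s_1]$. This is less than half the background, because $ks_0\gtrsim\lambda^2$.

Also, $\Gamma$ annihilates affine functions. So $\mu_1$ is a probability measure, and its expected total masses equal those of $\mu_0$, which are $O(1)$. Every mixture of $\mu_0$ and $\mu_1$ retains half the background, and hence

$$D_j(d)\gtrsim\frac{(Md)^j}{\lambda d\,j!}\qquad\text{for }\frac1{8k}\le d\le\frac1M.\tag{9}$$

**Size of the perturbation.** Let $\Delta_j(\rho)$ be the density of the label-$j$ part of $\nu_1-\nu_0$, and put $J=j\vee2$. The label-$j$ density induced by $\Theta_s^c$ is $\frac12(G(\eta)+G(-\eta))-G(0)$, where
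$$G(t)=P_j\Big(\frac{\rho(1+t)}{1+ct}\Big)\,\frac1{s(1+ct)}\,g\Big(\frac\rho{s(1+ct)}\Big).$$
This density is supported in $[2s,5s]$. By Taylor's formula in $t$, its $i$th derivative in $\rho$, for $i\in\{0,1\}$, is
$$O\big(\eta^2s^{-1-i}(C_1Ms)^j/j!\big).$$
Here $C_1\ge1$ is a constant independent of $C_2$.

For $j\le1$, we can replace the exponent $j$ by $2$ at a cost of $O(\lambda^4)$. If $c=0$, there is no cost, because both $t$-derivatives fall on $P_j$, and $|P_j''|\lesssim M^2$ and $|P_j'''|\lesssim M^3$. If $c\ne0$, only scales $s\ge s_0$ occur, and for these $(Ms)^{-2}\lesssim\lambda^4$.

Define the nondecreasing function
$$A_j(\rho)=\frac{\lambda^4\eta^2(C_1M\rho)^J}{k^2\rho^2\,j!}.$$
Multiplying the bounds above by $(s_*/s)^2$ and integrating over $s$ gives

$$\int_0^\rho|\Delta_j|+\rho|\Delta_j(\rho)|+\rho^2|\Delta_j'(\rho)|\lesssim A_j(\rho).\tag{10}$$

**Moments.** Let $f(a,\rho)$ be $P_j(a)$ or $P_j(a)\rho/s_1$. Both are affine in $\rho$, so $(\Theta_s^2-2\Theta_s^1)(f)=-\Theta_s^0(f)$. With $\Psi(s)=\Theta_s^0(f)/s^2$, this gives
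$$\Gamma(f)=s_*^2\Big(\Psi(s_*)-\int\Psi\,d\kappa\Big).$$

Since $\mathbb E\xi=0$, the function $s\mapsto\Theta_s^0(f)$ vanishes to second order at $0$, so $\Psi$ is entire. On the complex circle $|s|=3s_1$ we have $|\Psi|\lesssim1/(s_1^2j!)$. By Cauchy's estimates, its Taylor polynomial of degree $\lambda$ has error $O(3^{-\lambda}/(s_1^2j!))$ on $[0,s_1]$. Therefore

$$\Big|\int\Delta_j\Big|+\frac1{s_1}\Big|\int\rho\,\Delta_j(\rho)\,d\rho\Big|\lesssim\frac{3^{-\lambda}}{j!}.\tag{11}$$

**Decomposition into scales.** Let $H_j(\rho)=\int_0^\rho(\rho-v)\Delta_j(v)\,dv$. Then $H_j''=\Delta_j$, and $H_j$ vanishes below $2s_*$ and is affine above $5s_1$.

Fix a smooth $\omega$ supported in $[2,6]$ with $\sum_{i\in\mathbb Z}\omega(\rho/2^i)=1$ for all $\rho>0$. Let $\mathcal B$ be the set of integer powers of two in $[s_*/3,\,5s_1/2]$. It has $O(\lambda)$ elements, and $\Omega=\sum_{b\in\mathcal B}\omega(\cdot/b)$ equals $1$ on $[2s_*,5s_1]$. Put
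$$h_{j,b}(u)=\omega(u)H_j(bu)/b,\qquad R_j=((1-\Omega)H_j)''.$$
Then
$$\int\varphi(j,\rho)\Delta_j(\rho)\,d\rho=\sum_{b\in\mathcal B}\int\varphi(j,bu)h_{j,b}''(u)\,du+\int\varphi(j,\rho)R_j(\rho)\,d\rho.$$

By (10), $\|h_{j,b}\|\lesssim A_j(8b)$. The remainder $R_j$ is supported in $[5s_1,15s_1]$, and $s_1|R_j|$ is at most a constant times the left-hand side of (11). Hence $k\sum_j\int|R_j|=o(1)$. Now (2) and Lemma 9 give

$$1\lesssim\sum_j\sum_{b\in\mathcal B}\sqrt{E_j(b)\,\iota_j(b)},\tag{12}$$

where, by (9),

$$E_j(b):=\frac{k^2A_j(8b)^2}{D_j(b)}\lesssim\frac{\lambda^9\eta^4(8C_1)^{2J}(Mb)^J}{k^2b^3\,j!}.\tag{13}$$

### A.3. Protocols with $r$ rounds

Take $C_3=4(8C_1)^2$ and $C_2=3C_3$. For $b\in\mathcal B$, set
$$d=C_3b\vee\frac1n,\qquad\Lambda=(Md)^{-1/r}.$$
Since $n\ge M$, we have $1/(n\wedge k)\le d\le1/M$.

We claim that $1\wedge I(8b)\lesssim(b/d)(1\wedge I(d))$. If $d=C_3b$, this follows from monotonicity. If $d=1/n$, it follows from (4), which gives $I(d)\le1$ and $I(8b)\le(8b/d)I(d)$.

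For $v\in[d,1/M]$, (9) gives
$$\frac v{D_j(v)}\lesssim\frac{\lambda\,j!}{M^2}(Mv)^{2-j}\le\frac{\lambda\,j!}{M^2}(C_3Mb)^{2-J}.$$
Since $r\le\lambda$, Lemma 10(b) yields
$$\iota_j(b)\lesssim\frac bd\cdot\frac{\lambda^4nL\,j!}{\Lambda M^2}(C_3Mb)^{2-J}+\lambda e^{-\lambda}.$$
Multiplying by (13), and using $b\gtrsim1/k$ in the second term, we get
$$E_j(b)\,\iota_j(b)\lesssim4^{-J}\,\frac{\lambda^{13}\eta^4nL}{k^2d\Lambda}+\frac{(8C_1)^{2J}}{j!}\,\lambda^{10}ke^{-\lambda}.$$

The second term contributes $o(1)$ to (12). For the first, note that
$$\frac1{d\Lambda}=d^{-(1-1/r)}M^{1/r}\le(n\wedge k)^{1-1/r}M^{1/r}.$$
Sum the square roots over $j$ and over the $O(\lambda)$ scales, and use $\eta^4L/k^2\asymp1/n_{\rm id}^2$. Then (12) gives
$$n_{\rm id}^2\lesssim\lambda^{15}\,n\,(n\wedge k)^{1-1/r}\,m^{1/r}.$$
This proves part 2.

### A.4. Blind protocols

For a blind protocol, the conditional law of $I_x$ given the type of $x$ does not depend on its label. So Lemma 10(a) and (9) give
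$$\iota_j(b)=\iota_0(b)\lesssim\lambda nLb^2.$$
By (13),
$$E_j(b)\,\iota_j(b)\lesssim\frac{(8C_1)^{2J}}{j!}\cdot\frac{\lambda^{10}nM^2b}{n_{\rm id}^2}.$$
The sum over scales in (12) is now geometric, and we obtain

$$n\gtrsim\frac{n_{\rm id}^2}{\lambda^{10}M^2s_1}.\tag{14}$$

With $s_1=1/(C_2M)$, this gives $n\gtrsim n_{\rm id}^2/(\lambda^{10}m)$. If $N\le C_2\lambda^{10}M$, it also gives $n\gtrsim N^2/(\lambda^{20}L)$, and we are done.

Otherwise, repeat the construction with $\kappa=0$ and $s_1=\lambda^{10}/N$, which lies in $[s_*,\,1/(C_2M)]$. The bounds (9), (10) and (13) still hold. We lose (11), so the remainders need a new estimate.

By (10), $|R_j|\lesssim A_j(5s_1)/s_1$. Moreover, $\sum_j\int R_j=\sum_j\int\Delta_j=0$. Let $F(j,\rho)$ be $R_j(\rho)$ divided by the density of $\nu(j,\cdot)$, and zero outside $[5s_1,15s_1]$. Then $F$ has mean zero under $\nu$, and
$$\Big(k\sum_j\int\varphi(j,\rho)R_j(\rho)\,d\rho\Big)^2=\Big(\mathbb E\Big[\mathbf 1_{\rm accept}\sum_{x\in[k]}F(j_x,\rho_x)\Big]\Big)^2\le k\int F^2\,d\nu.$$
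By the definition of $D_j(2s_1)$ and by (13),
$$k\int F^2\,d\nu\lesssim\sum_jE_j(2s_1)\lesssim\frac{\lambda^9\eta^4M^2}{k^2s_1}\asymp\frac{\lambda^9}{Ns_1}=\frac1\lambda.$$

The remainders again contribute $o(1)$, so (12) and (14) hold. With the new value of $s_1$, (14) gives
$$n\gtrsim\frac{n_{\rm id}^2N}{\lambda^{20}m^2}=\frac{N^2}{\lambda^{20}L}.$$
This proves part 3 and completes the proof of Theorem 11. ∎
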